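# Extended Formulations of QAPs with Few Objects and a Fixed Flow Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the symmetric Koopmans–Beckmann quadratic assignment problem (QAP) with a fixed number of objects and a large number $n$ of locations. We ask how small an exact linear model can be if it is tailored to the flow matrix. If the graph of the nonzero flows has treewidth $t$, known methods give models of size $O(n^{t+1}\log n)$. We prove unconditional lower bounds for every flow graph. For 0/1 flows without any linear costs, every model has size $n^{\Omega(t/\log t)}$. This determines, up to a logarithmic factor in the exponent, the extension complexity of the convex hull of all copies of any fixed graph in $K_n$. For arbitrary nonnegative flows and costs for opening locations, the size is $n^{\Omega(\sqrt{t/\log t})}$, even if a suitable distance matrix is fixed as well. For flow graphs of bounded degree, the optimal size is $n^{\Theta(t)}$ in both settings.

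## 1 Introduction

Suppose that $m$ objects have to be placed on $n\ge m$ locations. We are given symmetric *flows* $f_{ik}\ge0$, symmetric *distances* $d_{jl}$, and possibly *location costs* $r_j$, to be paid if location $j$ is used. We look for an injective map $\varphi$ that minimizes

$$\sum_{i<k} f_{ik}\,d_{\varphi(i)\varphi(k)}+\sum_i r_{\varphi(i)} .$$

The *flow graph* $H$ has the objects as its nodes and the pairs with positive flow as its edges.

Kaibel (1997) studied the polytopes of the case $m<n$. He found the size of the linear programs to be the main obstacle, and proposed to exploit sparse flow matrices by projecting out further variables. We investigate how far this can go. We allow the model to depend on the flow matrix in any way, and to use arbitrary additional variables.

Color coding (Alon, Yuster, and Zwick, 1995) gives small models if $H$ has small treewidth. Kaibel, Pashkovich, and Theis (2012) used it for matchings and cycles. Lower bounds are known for the full QAP-polytope (Aurora and Tiwary, 2020), for stable sets of given size (Gajarský, Hliněný, and Tiwary, 2018), and for correlation polytopes of graphs (Aboulker et al., 2019). The pattern matrices of Lee, Raghavendra, and Steurer (2015) give bounds for complete flow graphs.

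If every object has its own cost coefficients, one can confine each object to a private class of locations and encode a hard problem on a minor of $H$. In our setting the costs cannot address individual objects. For instance, a bipartite flow graph can move entirely into two of the classes. The same obstacle lies behind the conjecture of Grohe (2007) that uncolored subgraph isomorphism is hard for every class of patterns of unbounded treewidth. Already bicliques (Lin, 2018) and grids (Chen, Grohe, and Lin, 2017) required separate constructions. Our results concern the size of linear programs rather than running times, and they hold for all graphs.

The main idea is to make no attempt to keep the objects in their classes. We join the classes by random graphs, and charge every assignment the exponent of the expected number of assignments of its type. By a first moment argument this yields an inequality that holds for *all* assignments, and it can be made linear in the available variables. We then show that small formulations cannot imply it.

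Several ingredients come from earlier work.

- Our random graphs, and their construction from multicommodity flows, adapt the threshold weightings of Li, Razborov, and Rossman (2017). They studied bounded-depth circuits for *colored* subgraph isomorphism. Such flows were used before by Marx (2010).
- Section 3 follows the scheme of Chan et al. (2016). It uses the decomposition into dense parts of Göös et al. (2016) and Kothari, Meka, and Raghavendra (2017), and a truncated planted density as in Barak et al. (2016) and Brown-Cohen and Raghavendra (2020). Bounded independence is also the basis of the lower bounds in arXiv:2612.35578.

Section 2 defines the polytopes and states the results. Section 3 contains a general lower bound, which is applied to random distance matrices in Section 4. In Section 5 the parameters of these matrices are derived from the treewidth. Section 6 lists what remains open.

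## 2 Koopmans–Beckmann Polytopes

Let $\mathcal M=\{1,\dots,m\}$ and $\mathcal N=\{1,\dots,n\}$. A *flow matrix* $F$ is symmetric and nonnegative with zero diagonal. Let $H=(\mathcal M,E)$ be its flow graph. For an assignment $\varphi$, let $u^\varphi$ be the characteristic vector of $\varphi(\mathcal M)$. Let $y^\varphi\in\mathbb R^{\binom{\mathcal N}{2}}$ have the entry $f_{ik}$ at $\{\varphi(i),\varphi(k)\}$ and zeros elsewhere. We define

$$\mathcal{KB}_n(F):=\operatorname{conv}\{(u^\varphi,y^\varphi):\ \varphi:\mathcal M\to\mathcal N\text{ injective}\}.$$

This is a linear image of Kaibel's polytope $\mathcal{SQAP}_{m,n}$, and also of its projection that omits all pairs of objects with zero flow.

If $F$ is the adjacency matrix of $H$, then $\mathcal P_n(H)$ denotes the projection of $\mathcal{KB}_n(F)$ to the $y$-variables. It is the convex hull of the edge sets of all copies of $H$ in $K_n$.

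For a distance matrix $D$, let $\mathcal O(F,D)$ be the convex hull of the vectors $u^\varphi$ of those assignments that are optimal for $F$ and $D$ without location costs. It is a projection of a face of $\mathcal{KB}_n(F)$.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. It does not increase when passing to faces or affine images.

We denote the treewidth of $H$ by $t$ and its maximum degree by $\Delta$. Its *degeneracy* $\rho$ is the largest minimum degree of a subgraph. In the next two theorems, $c>0$ is an absolute constant, and $n$ is sufficiently large in terms of $H$.

**Theorem 1.** *For every graph $H$ with $t\ge2$,*
$$\operatorname{xc}(\mathcal P_n(H))\ \ge\ n^{\,c\,t/\min\{\log t,\ \Delta\}}.$$

**Theorem 2.** *For every flow matrix $F$ with $t\ge2$ there is an $n\times n$ distance matrix $D$ with off-diagonal entries in $\{1,2\}$ such that*
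$$\operatorname{xc}(\mathcal{KB}_n(F))\ \ge\ \operatorname{xc}(\mathcal O(F,D))\ \ge\ n^{c\tau},$$
*where*
$$\tau:=\max\Big\{\rho,\ \frac{t}{\rho\log t},\ \frac t\Delta\Big\}\ \ge\ \sqrt{\frac{t}{\log t}} .$$

For comparison, we record the upper bound that follows from standard methods.

**Remark 3.** *We have $\operatorname{xc}(\mathcal{KB}_n(F))=O(n^{t+1}\log n)$, with a constant that depends only on $m$.*

*Proof.* A random map $\gamma:\mathcal N\to\mathcal M$ satisfies $\gamma\circ\varphi=\mathrm{id}$ with probability $m^{-m}$. Hence $O(\log n)$ maps suffice to cover all assignments. The assignments covered by one map $\gamma$ arise from choosing each $\varphi(i)$ freely in $\gamma^{-1}(i)$. Their convex hull has a formulation with one nonnegative variable for each bag of a tree decomposition and each placement of that bag (Wainwright and Jordan, 2004). These formulations are combined by the union theorem of Balas (1998). □

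**Corollary 4.** *For a class of flow matrices, there is an exponent $e$ with $\operatorname{xc}(\mathcal{KB}_n(F))=O_F(n^e)$ for all members $F$ if and only if the flow graphs have bounded treewidth. The same holds for $\mathcal P_n(H)$ and every class of graphs.*

We use the theorem of Yannakakis (1991) in the following form.

> **(Y)** For every polytope $P$ there are $\operatorname{xc}(P)+1$ nonnegative functions on $P$ such that every affine function that is nonnegative on $P$ is a nonnegative combination of them.

## 3 Inequalities That Small Formulations Miss

Fix integers $K\ge1$ and $s\ge50K$, a constant $C\ge1$, and an index set $W$ with $|W|=4s$. Asymptotic notation refers to a real parameter $q\to\infty$. The implied constants depend only on the fixed quantities.

Let $\Lambda_i$ $(i\in W)$ be disjoint finite sets of *labels*. Let $\Omega$ be a finite set whose elements $\omega$ have coordinates $\omega_i\in\Lambda_i$ for $i\in W$. We assume that $\Omega$ carries a probability distribution $\pi$ with

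$$\pi(\omega_T=a)\le C\,q^{-|T|}\qquad\Big(T\subseteq W,\ |T|\le s,\ a\in\prod_{i\in T}\Lambda_i\Big).\tag{1}$$

Each label $a$ is *marked* independently with probability $p:=q^{-1/3}$. Let $\xi_a\in\{0,1\}$ indicate this event, and put

$$\chi_a:=\xi_a/p-1,\qquad \chi_T(\omega):=\prod_{i\in T}\chi_{\omega_i}.$$

Then $\mathbb E\chi_a=0$, $|\chi_a|\le1/p$, and $\mathbb E|\chi_a|^r\le p^{1-r}$ for $r\ge2$.

For a nonnegative measure $\nu$ on $\Omega$ we write $\nu(g):=\sum_\omega\nu(\omega)g(\omega)$ and $|\nu|:=\nu(1)$. We call $\nu$ *$(M,T)$-spread* if $\nu(\omega_U=a)\le Mp^{2|U|}$ for all $U\subseteq T$ (including $U=\emptyset$) and all $a$.

**Lemma 5.** *If $\nu$ is $(M,T)$-spread with $M>0$, then for every fixed positive integer $h$,*
$$\Pr\big[\,|\nu(\chi_T)|>Mq^{-|T|/8}\,\big]=O(q^{-h/12}).$$

*Proof.* We may assume $M=1$ and $T\neq\emptyset$. Expand $\mathbb E\,\nu(\chi_T)^{2h}$ as a sum over sequences $\omega^1,\dots,\omega^{2h}$. Call $(i,j)$ with $i\in T$ a *repetition* if $\omega^j_i=\omega^{j'}_i$ for some $j'<j$.

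The expectation of $\prod_j\chi_T(\omega^j)$ vanishes if some label occurs exactly once. Otherwise there are $r\ge h|T|$ repetitions, and the expectation is at most $p^{-r}$ in absolute value.

There are $O(1)$ patterns of equalities between the labels. The sequences with a given pattern have total weight at most $p^{2r}$. This follows from the spread condition by summing over $\omega^{2h},\dots,\omega^1$ in this order. Thus the moment is $O(q^{-h|T|/3})$, and Markov's inequality proves the claim. □

**Lemma 6.** *Let $\mathcal G$ be a set of at most $q^{K-1}$ nonnegative functions on $\Omega$, chosen before the marks. With probability $1-o(1)$, the function*
$$f_\xi(\omega):=s+1-\tfrac13\sum_{i\in W}\xi_{\omega_i}$$
*is not a nonnegative combination of $\mathcal G$.*

*Proof.* We may assume that every $g\in\mathcal G$ has maximum $1$. We separate $f_\xi$ from the cone of $\mathcal G$ by means of the linear functional

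$$L(g):=\pi(g\mu),\qquad \mu:=\sum_{T\subseteq W,\ |T|\le41K}\chi_T .$$

*Step 1: the value at $f_\xi$.* By (1) and Lemma 5, with probability $1-o(1)$ we have $\pi(\chi_T)=o(1)$ for all $T$ with $1\le|T|\le s$. In particular, $L(1)=1+o(1)$.

We have $(1-\xi_a)(1+\chi_a)=0$ and $1-\xi_a=1-p-p\chi_a$. Therefore

$$(1-\xi_{\omega_i})\,\mu=\sum_{i\notin T,\ |T|=41K}\big((1-p)\chi_T-p\,\chi_{T\cup\{i\}}\big),$$

so that $L(1-\xi_{\omega_i})=o(1)$. Since $|W|=4s$, this gives $L(f_\xi)=1-s/3+o(1)<-1$.

*Step 2: decomposing a generator.* Let $g\in\mathcal G$. Start with the measure $\nu:=g\pi\le\pi$, and repeat the following as long as $|\nu|\ge Cq^{-3K}$. Choose a largest set $S\subseteq W$ with $|S|\le s$ for which some $a$ satisfies

$$\nu(\omega_S=a)\ge p^{2|S|}|\nu| .$$

(The empty set qualifies.) Call the restriction $\nu'$ of $\nu$ to $\{\omega_S=a\}$ a *part*, and subtract it from $\nu$.

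Comparison with (1) shows $|S|\le9K$. Hence $|\nu'|\ge q^{-9K}$, and there are at most $q^{9K}$ parts. As $S$ was largest and $9K+41K\le s$, the part $\nu'$ is $(|\nu'|,T)$-spread for all $T\subseteq W\setminus S$ with $|T|\le41K$.

For $|U|\le s$, the final remainder $\nu_0$ satisfies

$$\nu_0(\omega_U=a)\le C\min\{q^{-3K},q^{-|U|}\}\le Cq^{-K}p^{2|U|}.$$

So it is $(Cq^{-K},T)$-spread whenever $|T|\le41K$.

These decompositions do not depend on the marks, and for all of $\mathcal G$ they involve $O(q^{10K-1})$ measures. We apply Lemma 5 with $h=120K$. With probability $1-o(1)$, its estimate $|\nu(\chi_T)|\le Mq^{-|T|/8}$ holds for all these measures and sets $T$ simultaneously. We assume this from now on.

*Step 3: the value at a generator.* We have $|\nu_0(\mu)|=O(q^{-K})$. For a part $\nu'$ with data $(S,a)$,

$$\nu'(\mu)=\sum_{T\subseteq W\setminus S,\ |T|\le41K}\gamma_T\,\nu'(\chi_T),\qquad \gamma_T:=\sum_{S'\subseteq S,\ |S'|\le41K-|T|}\ \prod_{i\in S'}\chi_{a_i}.$$

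If $|T|\le32K$, all subsets of $S$ occur, and $\gamma_T=\prod_{i\in S}(\xi_{a_i}/p)=:\gamma\ge0$. These terms add up to $\gamma\,|\nu'|\,(1+o(1))\ge0$.

If $|T|>32K$, then $|\gamma_T|=O(p^{-9K})=O(q^{3K})$ and $|\nu'(\chi_T)|\le|\nu'|q^{-4K}$. Thus $\nu'(\mu)\ge-O(q^{-K})|\nu'|$. Summing over the parts and the remainder yields $L(g)\ge-O(q^{-K})$.

Now suppose that $f_\xi=\sum_g b_g\,g$ with all $b_g\ge0$. Then $b_g\le\max f_\xi\le s+1$. Hence $L(f_\xi)\ge-O(1/q)$, which contradicts Step 1. □

## 4 Random Distance Matrices

Let $\mathcal B$ be a partition of $\mathcal M$ into *blocks*, each inducing a connected subgraph of $H$. An edge of $H$ between different blocks is a *link*. Given numbers $\alpha_B\ge0$ for the blocks and $\beta_e\ge0$ for the links, define for $\mathcal S\subseteq\mathcal B$

$$\Phi(\mathcal S):=\sum_{B\in\mathcal S}\alpha_B-\sum_{e\text{ link between blocks of }\mathcal S}\beta_e .$$

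We call these data a *weighting of order $s$* if there is a set $W$ of $4s$ blocks such that

$$\Phi(\mathcal B)=s\qquad\text{and}\qquad\Phi(\mathcal S)\ge\min\{|\mathcal S\cap W|,\ s\}\quad(\mathcal S\subseteq\mathcal B).\tag{2}$$

Its *height* is $A:=\max_B\alpha_B$. Note that $A\ge1$.

A weighting determines a random graph $G$ as follows. Take disjoint label sets $\Lambda_B$ of size $\lceil q^{\alpha_B}\rceil$. For each $a\in\Lambda_B$, the graph $G$ contains a copy of $H[B]$ on the locations $B\times\{a\}$. For each link $e=\{i,k\}$, each pair of locations $\{(i,a),(k,b)\}$ becomes a *random edge of weight $\beta_e$* with probability $q^{-\beta_e}$. The labels of the blocks in $W$ are marked as in Section 3, and we put $\xi_a=0$ for all other labels. All random choices are independent.

Let $\Omega$ be the set of all $\omega\in\prod_B\Lambda_B$ for which the assignment

$$\varphi_\omega(i):=(i,\omega_B)\qquad(i\in B\in\mathcal B)$$

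maps all edges of $H$ to edges of $G$. Put $\alpha_a:=\alpha_B$ for $a\in\Lambda_B$. For a set $X$ of labels, $\alpha(X)$ and $\xi(X)$ denote the sums over $X$. The total weight of the random edges between the copies with labels in $X$ is denoted by $\beta(X)$. From now on, implied constants may also depend on $m$.

**Lemma 7.** *For all large $q$ there is an outcome $G$ with the following properties.*

*(i) $\Omega$ carries a distribution satisfying (1), with $C$ depending only on $m$.*

*(ii) With probability at least $1/2$ over the marks, every set $X$ of at most $m$ labels satisfies*
$$1+\alpha(X)-\beta(X)-\tfrac13\xi(X)\ \ge\ 0.\tag{3}$$

*Proof.* Let $Z:=|\Omega|$. For $T\subseteq W$ with $|T|\le s$, let $Z_T$ count the ordered pairs of elements of $\Omega$ that agree on $T$. The expected number of pairs that agree precisely on the blocks in $\mathcal S$ is at most $(\mathbb EZ)^2q^{-\Phi(\mathcal S)}$. By (2),

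$$\mathbb EZ_T\le2^mq^{-|T|}(\mathbb EZ)^2 .$$

Since $Z_\emptyset=Z^2$, the Paley–Zygmund inequality gives $\Pr[Z\ge\mathbb EZ/2]\ge2^{-m-2}$. We apply Markov's inequality to the at most $2^m$ variables $Z_T$. It follows that, with probability at least $2^{-m-3}$, we have $Z>0$ and

$$Z_T\le C'q^{-|T|}Z^2\quad\text{for all }T,\qquad\text{where }C':=2^{3m+5}.$$

In this event, discard $\omega\in\Omega$ if, for some $T$, more than $2^{m+1}C'q^{-|T|}Z$ elements of $\Omega$ agree with $\omega$ on $T$. Each $T$ discards at most $Z/2^{m+1}$ elements, so at least half of $\Omega$ remains. The uniform distribution on the remaining elements satisfies (1) with $C=2^{m+2}C'$.

Next consider a set $X$ of at most $m$ labels, together with its random edges and its marks. Up to renaming labels within the sets $\Lambda_B$, there are $O(1)$ such patterns. The expected number of occurrences of a pattern is at most $2^mq^{\alpha(X)-\beta(X)-\xi(X)/3}$. This is $O(1/q)$ if the pattern violates (3).

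So (3) fails for some $X$ with probability $O(1/q)$ over $G$ and the marks together. Hence (ii) fails with probability $O(1/q)$ over $G$. For large $q$, both properties hold with positive probability. □

Inequality (3) does not refer to which object occupies which location. It remains to express it linearly in our variables.

**Theorem 8.** *Let $H$ have a weighting of order $s\ge300$ and height $A$, and let $n$ be sufficiently large.*

*(i) Suppose that all blocks are single nodes and all $\beta_e$ have the same value $\beta$. Then there is a distance matrix $D$ with off-diagonal entries in $\{1,2\}$ such that $\operatorname{xc}(\mathcal O(F,D))\ge n^{s/(100A)}$ for every flow matrix $F$ with flow graph $H$.*

*(ii) Suppose that all blocks have at least two nodes. Then $\operatorname{xc}(\mathcal P_n(H))\ge n^{s/(100A)}$.*

*Proof.* Put $q:=(n/(2m))^{1/A}$ and $K:=\lfloor s/50\rfloor$, and fix $G$ as in Lemma 7. It has at most $2mq^A=n$ nodes, which we regard as elements of $\mathcal N$. An assignment is an *embedding* if it maps all edges of $H$ to edges of $G$. Let $X(\varphi)$ be the set of labels whose copies meet $\varphi(\mathcal M)$. Clearly $|X(\varphi)|\le m$.

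In both cases we exhibit a polytope $Q$ that contains the points of all $\varphi_\omega$ $(\omega\in\Omega)$, and an affine function $\ell_\xi$ with two properties. It is nonnegative on $Q$ whenever (3) holds for all $X$, and it has the value $f_\xi(\omega)$ at $\varphi_\omega$.

(i) Let $D$ be $1$ on the edges of $G$ and $2$ on all other pairs. Embeddings exist, so they are precisely the optimal assignments. Take $Q:=\mathcal O(F,D)$ and

$$\ell_\xi(u):=1-\beta|E|+\sum_{(i,a)}\big(\alpha_a-\tfrac13\xi_a\big)u_{(i,a)} ,$$

where the sum ranges over the nodes of $G$. An embedding $\varphi$ uses $|E|$ distinct random edges, so $\beta(X(\varphi))\ge\beta|E|$. Thus (3) implies $\ell_\xi(u^\varphi)\ge0$.

(ii) The embeddings span a face of $\mathcal P_n(H)$. Since $H$ has no isolated nodes, they use only locations of $G$. Fix a spanning tree in every block. For $a\in\Lambda_B$, let $v_a(y)$ be the average of $y$ over the $|B|-1$ tree edges in the copy $B\times\{a\}$.

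If an embedding uses $b\ge1$ locations of this copy, it uses at most $b-1$ of the tree edges. Therefore

$$|B|\,v_a(y)\le\frac{|B|(b-1)}{|B|-1}\le b,$$

with equality throughout if and only if it uses the whole tree. If it uses no location of the copy, then $v_a(y)=0$. Summing over all copies shows that

$$\sum_{B\in\mathcal B}\ \sum_{a\in\Lambda_B}|B|\,v_a(y)\le m$$

is valid for all embeddings. Let $Q$ be the face spanned by the embeddings that attain equality. These include all $\varphi_\omega$. At each vertex $y^\varphi$ of $Q$, the value $v_a$ is $1$ for $a\in X(\varphi)$ and $0$ otherwise. Define

$$\ell_\xi(y):=1+\sum_a\big(\alpha_a-\tfrac13\xi_a\big)v_a(y)-\sum_{\{j,l\}\text{ random edge}}\beta_{jl}\,y_{jl},$$

where $\beta_{jl}$ is the weight of the edge. At $y^\varphi$ the last sum is at most $\beta(X(\varphi))$. So (3) implies $\ell_\xi\ge0$ on $Q$.

In both cases, the value of $\ell_\xi$ at $\varphi_\omega$ is

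$$1+\Phi(\mathcal B)-\tfrac13\sum_{B\in W}\xi_{\omega_B}=f_\xi(\omega).$$

The polytope $Q$ does not depend on the marks. Evaluate the functions given by (Y) at the points of the $\varphi_\omega$. With probability at least $1/2$, the function $f_\xi$ is a nonnegative combination of them. Lemma 6 now yields $\operatorname{xc}(Q)+1>q^{K-1}$. Since $K-1>s/100$, the theorem follows. □

## 5 Weightings from Treewidth

For $S\subseteq\mathcal M$, let $\delta(S)$ be the set of edges of $H$ with exactly one end in $S$, and let $e(S)$ be the number of edges inside $S$. A node set $U$ is *well-linked* if any two disjoint subsets $U_1,U_2\subseteq U$ of equal size are joined by $|U_1|$ node-disjoint paths. We need three known results.

- **(W)** A graph of treewidth $t$ has a well-linked set of size at least $c_0t$, where $c_0>0$ is an absolute constant (see Harvey and Wood, 2017).
- **(M)** If $U$ is well-linked and $|U|\ge2$, one can send $2/|U|$ units of flow between all pairs in $U$ simultaneously, such that every node carries at most an absolute constant times $\log|U|$. This is the approximate max-flow min-cut theorem for node capacities (Leighton and Rao, 1999; Feige, Hajiaghayi, and Lee, 2008; see also Marx, 2010, Section 3).
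- **(R)** If jobs of size at most $\lambda$ can be assigned fractionally to admissible machines with all loads at most $\lambda$, then they can be assigned integrally with all loads at most $2\lambda$ (Lenstra, Shmoys, and Tardos, 1990).

**Lemma 9.** *Let $s:=\lfloor c_0t/8\rfloor\ge1$. There is an absolute constant $c_1$ such that the following hold.*

*(i) $H$ has a weighting of order $s$ as in Theorem 8 (i), with height at most $c_1\min\{\rho\log t,\Delta\}$.*

*(ii) If $H$ has no isolated nodes, it has a weighting of order $s$ as in Theorem 8 (ii), with height at most $c_1\min\{\log t,\Delta\}$.*

*Proof.* Choose a well-linked set $U$ with $8s$ nodes, and a subset $W_0$ with $4s$ nodes. We use capacities $w\in\mathbb R^E_{\ge0}$ and a number $\lambda\ge1$ with

$$w(\delta(S))\ge\min\{|S\cap W_0|,\ |W_0\setminus S|\}\quad(S\subseteq\mathcal M),\qquad w(\delta(i))\le\lambda\quad(i\in\mathcal M).\tag{4}$$

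There are two choices. As $W_0$ is well-linked, $w\equiv1$ works with $\lambda=\Delta$. Alternatively, let $w_e$ be the total flow on $e$ when (M) is applied to $W_0$. Then $\lambda$ is at most an absolute constant times $\log t$. A cut that splits $W_0$ into $b$ and $4s-b$ nodes has capacity at least $b(4s-b)/(2s)\ge\min\{b,4s-b\}$, as required.

For $0\le b\le4s$ we have $b/4+\min\{b,4s-b\}\ge\min\{b,s\}$. So (4) implies

$$\tfrac14|S\cap W_0|+w(\delta(S))\ \ge\ \min\{|S\cap W_0|,\ s\}.\tag{5}$$

(i) Orient $H$ with out-degrees at most $\rho$, and let $\delta^+(S)$ be the set of edges directed out of $S$. Take $W:=W_0$, $\beta:=2\max_ew_e$, and

$$\alpha_i:=\tfrac14|\{i\}\cap W_0|+w(\delta(i))+\sum_{e\in\delta^+(i)}(\beta-2w_e).$$

An edge inside $S$ contributes exactly $\beta$ to $\sum_{i\in S}\alpha_i$. Hence

$$\Phi(S)=\tfrac14|S\cap W_0|+w(\delta(S))+\sum_{e\in\delta^+(S)}(\beta-2w_e),$$

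and (2) follows from (5). The height is at most $\frac14+\lambda+2\rho\lambda$. For $w\equiv1$ it is at most $\frac14+\Delta$.

(ii) We first construct the blocks. Regard node $i$ as a job of size $w(\delta(i))$ whose admissible machines are its neighbors. Giving the amount $w_{ik}$ to each neighbor $k$ is a fractional assignment with loads at most $\lambda$. By (R), there is a map $\sigma_0$ that sends every node to a neighbor and satisfies

$$\sum_{i:\ \sigma_0(i)=k}w(\delta(i))\le2\lambda\qquad(k\in\mathcal M).$$

The first edges of $4s$ disjoint paths from $W_0$ to $U\setminus W_0$ form a matching. It covers $W_0$, and each of its edges contains exactly one node of $W_0$. Let $\sigma$ send each matched node to its partner, and let $\sigma=\sigma_0$ on the other nodes. Each component of the graph with edges $\{i,\sigma(i)\}$ contains exactly one cycle of the map $\sigma$. Each matching edge is such a cycle, so a component contains at most one node of $W_0$.

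Among the edges $\{i,\sigma(i)\}$, choose a minimal subset that covers all nodes. It is a disjoint union of stars, and we take their node sets as blocks. Each block has at least two nodes, and at most one of them is in $W_0$. The leaves of a star with center $k$ lie in $\sigma_0^{-1}(k)\cup\{\sigma(k)\}$. Thus every block $B$ satisfies $w(\delta(B))\le4\lambda$.

Let $W$ consist of the $4s$ blocks that meet $W_0$. Put $\beta_e:=2w_e$ for all links, and

$$\alpha_B:=\tfrac14|B\cap W_0|+w(\delta(B)).$$

If $S$ is the union of the blocks in $\mathcal S$, then $\Phi(\mathcal S)$ equals the left-hand side of (5). This proves (2), and the height is at most $\frac14+4\lambda$. □

For dense flow graphs we need a second construction.

**Lemma 10.** *Let $s:=\lfloor\rho/8\rfloor\ge1$. Then $H$ has a weighting of order $s$ and height $2$ as in Theorem 8 (i).*

*Proof.* Let $\beta$ be the largest number with

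$$2|S|-\beta\,e(S)\ge\min\{|S|,s\}\qquad(S\subseteq\mathcal M).$$

Equality holds for some nonempty set $S_0$. Some nonempty set has $e(S)\ge\rho|S|/2$, so $\beta\le4/\rho\le1/(2s)$. Consequently $\beta\,e(S)<|S|$ whenever $1\le|S|\le4s$. It follows that $|S_0|>4s$.

Choose any $W\subseteq S_0$ of size $4s$, and put $\alpha_i:=2$ on $S_0$. Then $\Phi(S_0)=s$. Outside $S_0$, start with $\alpha_i=2$ and lower the values one after the other as far as possible, subject to

$$\Phi(S)\ge s\qquad(S\supseteq S_0).$$

The sets $S_0\cup\{i\}$ ensure $\alpha_i\ge0$. In the end every node lies in a set $S\supseteq S_0$ with $\Phi(S)=s$. Since $\Phi$ is submodular, these sets are closed under union. Thus $\Phi(\mathcal M)=s$. For arbitrary $S$, submodularity also gives

$$\Phi(S)\ge\Phi(S\cap S_0)+\Phi(S\cup S_0)-\Phi(S_0)\ge\Phi(S\cap S_0)\ge\min\{|S\cap W|,s\}.\qquad\square$$

*Proof of Theorems 1 and 2.* Deleting isolated nodes of $H$ does not change $\mathcal P_n(H)$. If the orders of the weightings are at least $300$, then Theorem 1 follows from Lemma 9 (ii) and Theorem 8 (ii). Likewise, Theorem 8 (i) gives the exponents $ct/(\rho\log t)$ and $ct/\Delta$ in Theorem 2 by Lemma 9 (i), and the exponent $c\rho$ by Lemma 10.

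If the relevant order is below $300$, then $t$, respectively $\rho$, is bounded by an absolute constant. For small $c$ it then suffices to show a lower bound of $\sqrt n$. There are $\lfloor n/m\rfloor$ assignments with disjoint images. So $\mathcal P_n(H)$ has dimension at least $\lfloor n/m\rfloor-1$, and the same holds for $\mathcal O(F,D)$ when all distances are $1$. The extension complexity is at least the dimension. □

## 6 Conclusion

With many more locations than objects, sparsity alone does not lead to small exact models. If the flow graph is a cubic expander, there are only $3m/2$ nonzero flows. Still $n^{\Omega(m)}$ inequalities are necessary in both of our settings, while enumerating the assignments needs at most $n^m$. Since $\mathcal{KB}_n(F)$ is a linear image of the sparse polytopes proposed by Kaibel, the bounds apply to those as well. They are asymptotic in $n$, and they do not limit how few cutting planes may suffice for a particular instance.

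Two questions remain open. The first is whether the exponent is $\Theta(t)$ for all flow graphs. The results of Rosenthal (2019) on threshold weightings of hypercubes suggest that this needs a different construction. The second is whether the location costs can be dropped for arbitrary nonnegative flows. Theorem 1 does this for 0/1 flows. It is also immediate if all rows of $F$ have the same sum, because $u$ is then a linear function of $y$.
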